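# Improved bounds on the number of random antennas for exact support recovery in direction-of-arrival estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random linear array observes K sources on a grid of N directions in Gaussian noise, and every source has signal-to-noise ratio (SNR) at least ρ. For constant ρ, Weng and Wang stated that order K log N antennas suffice to recover the directions. We prove that if Kρ ≥ K^ε for a fixed ε > 0, then order K log(K log N/δ) + K log N/log(1+Kρ) independently placed antennas give error probability at most δ for each signal. At constant SNR and δ = 1/K, this is o(K log N) whenever K → ∞ and K = N^{o(1)}. At constant SNR and fixed δ ≤ 1/16, the bound has the optimal order for continuously placed antennas when log K = O(√log N), and for independent rows of a DFT matrix of power-of-two size when K < N. The estimator comes from a minimax argument and is not claimed to be efficient.**

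## I. Introduction

The cost of an array for direction-of-arrival (DOA) estimation grows with its number of antennas. When only K of N possible directions are occupied, compressive sensing allows most elements of a uniform array to be dropped. Finding the directions is then a support recovery problem with a random Fourier matrix.

Weng and Wang [1] studied this problem for independent, uniformly placed antennas. Their Theorem IV.3 states that Θ(K log(N−K)) antennas suffice when the weakest source has constant amplitude. The order K log N also governs ℓ₁ recovery of a fixed signal [2], [3], and recent restricted isometry bounds require K log(2K) log(2eN/K) rows [4]. For Gaussian matrices it is known that a large total SNR reduces the number of measurements by a factor logarithmic in that SNR [5], [6]. The Gaussian proofs use a union bound over supports. That bound is too weak for Fourier matrices, because the difference of two sparse signals can be concentrated on a fraction of order 1/K of the aperture.

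This paper obtains the same reduction for the array of [1], apart from an additive term of order K log(K log N/δ), provided that the total SNR is at least K^ε. At constant SNR and constant error probability, the sufficient number of antennas becomes

$$O\Big(K\log 2K+\frac{K\log N}{\log 2K}\Big).$$

For example, this is O(K√log N) when log K is of order √log N. Supports, phases and dynamic ranges are arbitrary. To our knowledge, no o(K log N) guarantee was previously known for this model at constant SNR and K = N^{o(1)}.

The main step compares the information in independent antennas with the information in random uniform subarrays. The subarrays appear only in the proof. They separate frequencies by the random hashing used in sparse Fourier algorithms [7]. The comparison adapts the tensorization argument used to compare a channel with an erasure channel [8].

Section II describes the model. Section III gives necessary conditions, Section IV proves the sufficient condition, and Section V concludes.

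## II. Problem Formulation

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|_{\mathbb T}$ be the distance to the nearest integer. For $\theta\in\mathbb C^N$ put $f_\theta(t)=\sum_{n=0}^{N-1}\theta_ne(nt)$. After normalizing the aperture and removing a known phase at each antenna, the model of [1] is

$$y_i=f_\theta(t_i)+\sigma z_i\quad(1\le i\le M),\qquad\text{or}\qquad y=F\theta+\sigma z,$$

where $z\sim\mathcal{CN}(0,I)$ and the positions $t_i$ are independent. We treat two ensembles.

- **Continuous:** $t_i$ is uniform on $\mathbb T$. This is the array of [1].
- **DFT:** $N$ is a power of two and $t_i$ is uniform on $\{0,1/N,\dots,(N-1)/N\}$.

A signal is *admissible* if its support $S$ has exactly $K$ elements and $|\theta_n|\ge\theta_{\min}$ on $S$. Put $\rho=\theta_{\min}^2/\sigma^2$. An estimator knows $N,K,\sigma,\theta_{\min}$ and the positions.

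Let $M^*(\delta)$ be the least $M$ for which some estimator has $\mathrm P_\theta(\hat S\ne S)\le\delta$ for every admissible $\theta$. The probability is over both positions and noise. The ℓ₂ support error of [1] tends to zero in probability exactly when the error probability does. Its mean square is at most $KN^2\delta$.

Throughout, $N\ge3$, $1\le K<N$ and $0<\delta\le1/16$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We write $F_S$ for the columns indexed by $S$ and $\Pi_S$ for the projection onto their span.

## III. Necessary Condition

The first bound is the standard Fano argument, as in [5].

**Theorem III.1.** *In both ensembles, for $1\le k\le K$,*

$$M^*(\delta)\log(1+k\rho)\ge(1-\delta)\log\binom{N-K+k}{k}-\log2 .$$

*Proof:* Fix $K-k$ sources and reveal them. Place the other $k$ uniformly at random among the remaining directions, with modulus $\theta_{\min}$ and independent uniform phases. At any position, the unknown part of the signal has mean power $k\theta_{\min}^2$. Given the positions, the mutual information is therefore at most $M\log(1+k\rho)$. Apply Fano's inequality. ∎

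The second bound uses the Dirac comb, as in [2], and holds at every SNR.

**Theorem III.2.** *In the DFT ensemble, $M^*(\delta)\ge\frac K{12}\log(K/\delta)$.*

*Proof:* Let $T$ be the largest power of two not exceeding $K+1$, and let $H$ be the set of the $T$ multiples of $N/T$ in $\{0,\dots,N-1\}$. Fix a set $E$ of $K+1-T$ indices outside $H$. Consider the equally likely supports

$$S_0=(H\cup E)\setminus\{0\},\qquad S_1=(H\cup E)\setminus\{N/2\}.$$

The coefficients on $E$ equal $\theta_{\min}$. The nonzero one of $\theta_0,\theta_{N/2}$ has modulus $\theta_{\min}$ and uniform phase. The other coefficients on $H$ are independent $\mathcal{CN}(0,\tau^2)$. As $\tau\to\infty$, the signal is admissible with probability tending to one.

Suppose no $Nt_i$ is congruent to $a$ modulo $T$. Then the vector $b_n=e(-na/N)\mathbf 1_H(n)$ satisfies $Fb=0$, so the map $\theta\mapsto\theta-(\theta_{N/2}/b_{N/2})b$ preserves the data. It carries the first prior to within total variation $o(1)$ of the second as $\tau\to\infty$. Hence $2\delta\ge\mathrm P(U>0)$, where $U$ counts the missed residue classes.

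We have $\mathrm EU=T(1-1/T)^M\ge T4^{-M/T}$ and $\mathrm EU^2\le\mathrm EU+(\mathrm EU)^2$. Thus $2\delta\ge\mathrm EU/(1+\mathrm EU)$, which gives $\mathrm EU\le4\delta$. Since $T>K/2$ and $K/\delta\ge16$,

$$M\ge\frac{T}{\log4}\log\frac T{4\delta}\ge\frac K{12}\log\frac K\delta.\qquad∎$$

The ordered support vectors of $S_0$ and $S_1$ have coordinate sums differing by $N/2$, so their squared distance is at least $N/4$. An estimator with uniformly vanishing *mean square* error would distinguish them with error probability $o(1/N)$. In the DFT ensemble, that stronger criterion therefore requires order $K\log N$ antennas.

## IV. Sufficient Condition

We first exclude supports close to the true one. We then show that random subarrays separate the other supports, and transfer this property to independent antennas. All statements hold in both ensembles.

### A. Nearby supports

The next lemma is a version of the weak restricted isometry property of Candès and Plan [3]. We prove it because we need a first term free of $\log N$.

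**Lemma IV.1.** *Fix $S$ with $|S|=K$ and an integer $0\le r\le K$. Suppose $F$ has*

$$m\ge C\big(K\log(2K/\delta)+r\log^2(2K)\log N\log m\big)\tag{1}$$

*rows. With probability at least $1-\delta$, every $x$ with at most $r$ nonzero entries outside $S$ satisfies*

$$\tfrac m2\|x\|^2\le\|Fx\|^2\le\tfrac{3m}2\|x\|^2.\tag{2}$$

*Proof:* Let $\Phi$ be the supremum of $|\|Fx\|^2/m-1|$ over such unit vectors, and let $\chi$ be a vector of independent random signs. Symmetrization gives

$$\mathrm E\Phi\le\frac2m\mathrm E\sup_x\Big|\sum_i\chi_i|f_x(t_i)|^2\Big|.$$

Write $x=a+b$, where $a$ is supported on $S$, $\|a\|\le1$, and $b$ lies in the set $\mathcal B$ of $r$-sparse vectors of norm at most one. Condition on the positions and put $V=\sqrt{m(1+\Phi)}$. We bound the expected suprema of the three terms of $|f_a+f_b|^2$.

Rudelson's inequality [9] states that $\mathrm E\|\sum\chi_ix_ix_i^*\|\le C\sqrt{\log2K}\max_i\|x_i\|\,\|\sum x_ix_i^*\|^{1/2}$ for $x_i\in\mathbb C^K$. So $|f_a|^2$ contributes at most $CV\sqrt{K\log2K}$.

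Let $\mathcal J$ be Dudley's entropy integral of $\mathcal B$ in the metric $\|F(b-b')\|_\infty$. For any matrix with entries of modulus at most one, $\mathcal J^2\le Cr\log^2(2K)\log N\log m$; see [10] and [11, Sec. 12.5]. By Dudley's inequality, $|f_b|^2$ contributes at most $CV\mathcal J$.

The cross term is at most $2\sup_b\|A_b\chi\|$, where $A_b=F_S^*\operatorname{diag}(Fb)$. For a symmetric set of matrices, $\mathrm E\sup\|A\chi\|$ is at most a constant times the sum of its largest Frobenius norm and its entropy integral in operator norm [12, Thm. 1.4]. Here $\|A_b\|_F\le V\sqrt K$ and $\|A_b-A_{b'}\|\le V\|F(b-b')\|_\infty$. The contribution is thus at most $CV(\sqrt K+\mathcal J)$.

Under (1), we obtain $\mathrm E\Phi\le\frac1{10}\sqrt{1+\mathrm E\Phi}$, so $\mathrm E\Phi\le1/8$. The centered variables $|f_x(t)|^2-1$ have modulus and variance at most $2K$. The Talagrand–Bousquet inequality [11, Sec. 8.9] gives, with probability at least $1-\delta$,

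$$\Phi\le2\mathrm E\Phi+C\sqrt{K\log(1/\delta)/m}+CK\log(1/\delta)/m\le\tfrac12.\qquad∎$$

The following projection argument is standard; compare [13].

**Lemma IV.2.** *Let $\theta$ be admissible with support $S$. If (2) holds and $m\rho\ge64\log(N/\delta)$, then with probability at least $1-\delta$ over the noise, $\|\Pi_Sy\|>\|\Pi_{S'}y\|$ for all $K$-sets $S'$ with $1\le|S\setminus S'|\le r$.*

*Proof:* Let $\ell=|S\setminus S'|$. The projections $\Pi'=\Pi_{S\cup S'}-\Pi_{S'}$ and $\Pi''=\Pi_{S\cup S'}-\Pi_S$ have rank $\ell$, and failure means $\|\Pi'y\|\le\|\Pi''y\|$. We have $\Pi''F\theta=0$, and (2) gives $\|\Pi'F\theta\|^2\ge m\ell\theta_{\min}^2/2$. So failure forces $\|\Pi'z\|^2$ or $\|\Pi''z\|^2$ to be at least $m\rho\ell/8$. A projection $\Pi$ of rank $\ell$ satisfies

$$\mathrm P(\|\Pi z\|^2\ge x)\le2^\ell e^{-x/2}.\tag{3}$$

The total failure probability is at most $2\sum_{\ell\ge1}(2N^2e^{-m\rho/16})^\ell\le\delta$. ∎

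Applying Lemma IV.1 with $r=0$ and failure probability $\delta N^{-K}$ to every set $S\cup S'$ gives (2) with $r=K$. By Lemma IV.2, the maximum likelihood estimator then yields the crude bound

$$M^*(\delta)\le C\big(K^2\log N+K\log(1/\delta)+\rho^{-1}\log(N/\delta)\big).\tag{4}$$

### B. Random subarrays

A *pattern of length $B$* is a function $p(x)=\sum_{j=0}^{B-1}p_je(jx)$. We need patterns with exact nulls, since the amplitudes have no upper bound.

**Lemma IV.3.** *There are absolute constants $c,s>0$ with the following property. Let $B\ge12$ be an integer, let $0<\gamma\le1$, and let $\mathcal N\subset\mathcal A\subset\mathbb T$ be finite with $|\mathcal N|\ge|\mathcal A|/4$. Suppose each point of $\mathcal N$ is at distance at least $12/B$ from the rest of $\mathcal N$, and at least $\gamma/B$ from the rest of $\mathcal A$. Then for at least half of the $\nu\in\mathcal N$ there is a pattern $p$ of length $B$ with*

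$$\|p\|_\infty\le1,\qquad p=0\text{ on }\mathcal A\setminus\{\nu\},\qquad|p(\nu)|\ge c\gamma^s.$$

*Proof:* Put $\mathbf a(x)=(e(jx))_{0\le j<B}$, and let $\Pi$ project onto the span of $\mathbf a(\mathcal A)$. Since $\int_{\mathbb T}\|\Pi\mathbf a(x)\|^2dx\le|\mathcal A|$, the set where $\|\Pi\mathbf a(x)\|^2>3B/4$ has measure at most $16|\mathcal N|/(3B)$. The arcs of length $12/B$ centered on $\mathcal N$ have disjoint interiors, so at most a fraction $4/9$ of them lie in this set.

For any other $\nu$, choose $x_0$ in its arc such that $w=(I-\Pi)\mathbf a(x_0)$ has $\|w\|^2\ge B/4$. The pattern $p_0(x)=w^*\mathbf a(x)/(\sqrt B\|w\|)$ is bounded by one, vanishes on $\mathcal A$, and has $|p_0(x_0)|\ge1/2$. It remains to remove its unwanted zeros near $\nu$.

The entire function $\varphi(\zeta)=p_0(\nu+\zeta/B)$ satisfies $|\varphi(\zeta)|\le e^{2\pi|\operatorname{Im}\zeta|}$ and $\max_{[-6,6]}|\varphi|\ge1/2$. Functions with these two properties form a compact family that does not contain zero. Hence the number of zeros $\zeta_j$ in $|\zeta|<1$, counted with multiplicity, is at most an absolute constant $s$.

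Moreover, the entire quotient $\varphi(\zeta)/\prod_j(\zeta-\zeta_j)$ has modulus at least $c$ at zero. Otherwise a sequence of such quotients would converge to a nonzero entire function vanishing at zero. This contradicts Hurwitz's theorem, because the quotients have no zeros in the open unit disc.

Keep one zero for each point of $\mathcal A\setminus\{\nu\}$ at distance less than $1/B$ from $\nu$. The kept zeros satisfy $|\zeta_j|\ge\gamma$. For every other $\zeta_j$, divide the pattern by $B\big(e(x)-e(\nu+\zeta_j/B)\big)$.

Each division gives a shorter pattern and multiplies the supremum norm by at most $e^{2\pi}$. Indeed, by Bernstein's inequality, a polynomial of degree less than $B$ that is bounded by one on the unit circle has derivative at most $e^{2\pi}B$ on the disc of radius $e^{2\pi/B}$. Near $\zeta=0$, each divisor has modulus at most $C|\zeta-\zeta_j|$. The final pattern therefore has modulus at least $c\gamma^s$ at $\nu$, and it retains the required nulls. Dividing by $e^{2\pi s}$ completes the proof. ∎

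A *random subarray* of length $L$ has positions $t+jh\in\mathbb T$ for $0\le j<L$. Here $t$ is an ordinary random position and $h$ is an independent step. The step is uniform on $\mathbb T$ in the continuous ensemble, and uniform on the odd multiples of $1/N$ in the DFT ensemble. In both cases,

$$\mathrm P(\|nh\|_{\mathbb T}\le x)\le4x\qquad(0<|n|<N,\ x>0).\tag{5}$$

For the DFT ensemble this holds because $nh$ is uniform on the odd multiples of $1/N'$ for some power of two $N'\ge2$.

**Lemma IV.4.** *There are absolute positive integers $C_0,C_1$ with the following property. Let $L=C_0K$, $v\ge1$ and $R\ge10(\log N)/v$. For independent steps $h_1,\dots,h_R$, there is a family of good $K$-sets, depending only on the steps, such that:*

*(a) Each fixed $K$-set is good with probability at least $1-(K+1)e^{-R/20}$.*

*(b) If $S\ne S'$ are good, $g$ is supported on $S\cup S'$, and $|g_n|\ge a>0$ on $S\triangle S'$, then for all offsets $t_i$,*

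$$\sum_{i=1}^R\sum_{j=0}^{L-1}|f_g(t_i+jh_i)|^2\ge e^{-C_1v}RKa^2|S\setminus S'|.\tag{6}$$

*Proof:* Put $B=4800K$ and $\omega=\lceil K/v\rceil$, so that $1\le K/\omega\le v$. Let $\Psi(x)=1+\log(1/x)$ for $x\le1$ and $\Psi(x)=x^{-2}$ for $x>1$. For a given index $n$ and step $h$, write $x_k=\|(n-k)h\|_{\mathbb T}$.

Call $n\in S$ *isolated in $S$* if

$$x_k\ge12/B\ \text{ for all }k\in S\setminus\{n\},\qquad\sum_{k\in S\setminus\{n\}}\Psi(2\omega x_k)\le600K/\omega.\tag{7}$$

Since $\Psi$ is decreasing with integral 3, (5) gives $\mathrm E\Psi(2\omega x_k)\le6/\omega$. So (7) fails with probability at most $1/50$.

Say that an index $n\in\{0,\dots,N-1\}$ *collides with $S$* if $x_k<e^{-v}/B$ for some $k\in S\setminus\{n\}$. This has probability at most $e^{-v}/50$.

Call $S$ *good* if each $n\in S$ fails (7) for at most $R/10$ steps, and each of the $N$ indices collides with $S$ for at most $R/10$ steps. We use the bound $\mathrm P(\operatorname{Bin}(R,p)\ge R/10)\le(10ep)^{R/10}$. It shows that $S$ is bad with probability at most $(K+Ne^{-vR/10})(e/5)^{R/10}$, which proves (a).

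For (b), let $A=\{n:|g_n|\ge a\}\supset S\triangle S'$. By symmetry, assume $|A\cap S|\ge|A|/2$. Call $n\in A\cap S$ *usable* for a step if it is isolated in $S$ and does not collide with $S'$. Each such $n$ is usable for at least $4R/5$ steps. Hence at least $3R/5$ steps have at least $|A|/4$ usable indices.

Fix one of these steps $h$, with offset $t$. Apply Lemma IV.3 with $\mathcal A=\{nh:n\in A\}$, with $\mathcal N$ the image of the usable indices, and with $\gamma=e^{-v}$. It gives patterns $p_n$ for at least $|A|/8$ usable indices. For each of these define

$$Q_n(x)=p_n(x)\,D(x-nh)^q\prod_{\substack{k\in S\setminus\{n\}\\2\omega x_k\le1}}\frac{e(\omega x)-e(\omega kh)}2,\qquad D(x)=\frac1{3\omega}\sum_{j=0}^{3\omega-1}e(jx).$$

Here $q=\lceil C_2K/\omega\rceil$, with an absolute constant $C_2\ge2$ chosen below. By (7), $Q_n$ has length at most $B+3\omega q+600K\le C_0K$, which fixes $C_0$.

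At $x=nh$, a factor in the product has modulus $\sin(\pi\omega x_k)\ge2\omega x_k$. By (7) and Lemma IV.3,

$$|Q_n(nh)|\ge ce^{-sv}e^{-600v}\ge e^{-C_3v},$$

where $C_3$ is absolute and independent of $C_2$.

We have $Q_n(kh)=0$ for $k\in A\setminus\{n\}$, and also for $k\in S\setminus\{n\}$ with $2\omega x_k\le1$. Every remaining $k\ne n$ in $S\cup S'$ lies in $S$ and has $|g_k|<a$ and $2\omega x_k>1$. Since $|D(x)|\le(6\omega\|x\|_{\mathbb T})^{-1}$, (7) gives

$$\sum_{k\ne n}|g_kQ_n(kh)|\le600\,v\,3^{-q}a.$$

If $\omega=1$, there are no remaining indices and the sum is zero. If $\omega>1$, then $q\ge C_2v/2$, and a large $C_2$ makes the sum at most $ae^{-C_3v}/2$. Writing $Q_{n,j}$ for the coefficients of $Q_n$, we obtain in both cases

$$\Big|\sum_jQ_{n,j}f_g(t+jh)\Big|=\Big|\sum_kg_ke(kt)Q_n(kh)\Big|\ge\frac a2e^{-C_3v}.\tag{8}$$

To sum over $n$, put $W(x)=\min\{1,(6\omega\|x\|_{\mathbb T})^{-2}\}$. Then $|Q_n(x)|\le W(x-nh)$ and $\int W\le v/K$. The points $nh$ are $12/B$-separated, so $\sum_nW(x-nh)\le2+(B/12)\int W\le402v$. By Cauchy–Schwarz, for all scalars $b_n$,

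$$\Big\|\sum_nb_nQ_n\Big\|_{L^2}^2\le\frac{402v^2}K\sum_n|b_n|^2.$$

Parseval's identity, duality and (8) now give

$$\sum_{j<L}|f_g(t+jh)|^2\ge\frac K{402v^2}\cdot\frac{|A|}8\cdot\frac{a^2}4e^{-2C_3v}.$$

Summing over the selected steps proves (6). ∎

### C. From subarrays to independent antennas

**Lemma IV.5.** *Let $X$ be a finite random variable indexing signals $c_X$. Let $H(m,j)$ be its conditional entropy given the positions and outputs of $m$ independent antennas and $j$ independent random subarrays of length $L$. All elements observe $f_{c_X}$ in independent $\mathcal{CN}(0,\Delta^2)$ noise. Then*

$$H(2RL,0)\le H(0,R)+e^{-R/4}H(X).$$

*Proof:* Let $V$ be the data defining $H(m,j)$, and consider one more subarray with outputs $Y_0,\dots,Y_{L-1}$. These are independent given $(X,V,t,h)$, so

$$H(m,j)-H(m,j+1)\le\sum_{l<L}I(X;Y_l\mid V,t,h).$$

Each position $t+lh$ has the law of a single antenna position and is independent of $(X,V)$. Every summand therefore equals $H(m,j)-H(m+1,j)$. Rearranging,

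$$H(m+1,j)\le(1-1/L)H(m,j)+(1/L)H(m,j+1).$$

Induction gives $H(m,0)\le\mathrm EH(0,U)$ with $U\sim\operatorname{Bin}(m,1/L)$. For $m=2RL$, the Chernoff bound gives $\mathrm P(U<R)\le e^{-R/4}$. ∎

Lemma IV.5 concerns finitely many known signals, whereas our amplitudes are unknown. The next lemma shows that approximate amplitudes are enough to shorten a list of candidate supports. Set

$$\Gamma=K\rho,\quad u=\log\Gamma,\quad\Lambda=\log\frac{K\log N}\delta,\quad R=\Big\lceil C_4\Big(\Lambda+\frac{\log N}u\Big)\Big\rceil,\quad m=2RL,\tag{9}$$

with $L=C_0K$, and assume $u\ge4C_1$. The absolute constant $C_4\ge\max\{500,40C_1\}$ is taken so large that the term $CK\log(2K/\delta)$ in (1) is at most $m/2$.

**Lemma IV.6.** *Let $\mathcal C$ be a family of $K$-sets. For each $S\in\mathcal C$, let $c_S$ be a known vector supported on $S$ whose entries there have modulus at least $\theta_{\min}/2$. Suppose $0<\lambda\le\Gamma^{3/4}R/256$ and*

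$$\sum_{S'\in\mathcal C\setminus\{S\}}e^{-\lambda|S\setminus S'|}\le e^{-10\Lambda}\qquad\text{for all }S\in\mathcal C.\tag{10}$$

*Put*

$$\kappa=\frac{768(K+\Lambda)\lambda}{\Gamma^{3/4}R}.\tag{11}$$

*Let $\theta$ be random, with a known law and with support $S\in\mathcal C$. From $m$ new antennas one can form $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\le1+e^{\kappa-7\Lambda}$ and*

$$\mathrm P\big(S\notin\mathcal C',\ \|\theta-c_S\|^2\le4(K+\Lambda)\sigma^2/m\big)\le3\delta.$$

*Proof:* Let $\pi$ be the law of $S$, and put $\Delta^2=\sigma^2\Gamma^{3/4}R/(16\lambda)\ge16\sigma^2$. We first study an auxiliary model whose signal is exactly $c_S$ and whose noise variance is $\Delta^2$. We will use the identity $\mathrm E\exp(\operatorname{Re}\langle w,z\rangle)=\exp(\|w\|^2/4)$.

*Step 1: subarrays.* Let $G$ be the matrix of $R$ random subarrays, and let $Y=Gc_S+\Delta z$. Apply Lemma IV.4 with $v=u/(4C_1)$ and $a=\theta_{\min}/2$. For good $S,S'\in\mathcal C$,

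$$\|G(c_S-c_{S'})\|^2\ge4\lambda\Delta^2|S\setminus S'|.$$

On the good members of $\mathcal C$, define a distribution $\mu_0(S')\propto\exp(-\|Y-Gc_{S'}\|^2/(2\Delta^2))$. If $S$ is good, then

$$\mathrm E_z\log\frac1{\mu_0(S)}\le\mathrm E_z\Big[\frac1{\mu_0(S)}-1\Big]=\sum_{\text{good }S'\ne S}e^{-\|G(c_S-c_{S'})\|^2/(4\Delta^2)}\le e^{-10\Lambda}.$$

The probability $p$ that $S$ is bad is at most $(K+1)e^{-R/20}\le e^{-24\Lambda}$. The indicator of this event has entropy at most $2\sqrt p$, and $\log|\mathcal C|\le K\log N\le e^\Lambda$. Condition on the indicator and bound conditional entropy by cross-entropy. This gives $H(0,R)\le e^{-10\Lambda}+2\sqrt p+pe^\Lambda$. By Lemma IV.5,

$$H(m,0)\le3e^{-10\Lambda}.$$

*Step 2: distances on the actual array.* Let $F$ be the matrix of the $m$ new antennas. Put

$$d_{S'}=F(c_S-c_{S'}),\qquad\Xi=\sum_{S'\ne S}\frac{\pi(S')}{\pi(S)}e^{-\|d_{S'}\|^2/\Delta^2}.$$

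Bayes' formula and convexity in $z$ give

$$H(m,0)=\mathrm E\log\Big(1+\sum_{S'\ne S}\frac{\pi(S')}{\pi(S)}e^{-\|d_{S'}\|^2/\Delta^2-2\operatorname{Re}\langle d_{S'},z\rangle/\Delta}\Big)\ge\mathrm E\log(1+\Xi).$$

Hence $\mathrm P(\Xi>e^{-8\Lambda})\le6e^{-2\Lambda}\le\delta$. This statement involves only $S$ and the positions, so it also holds in the actual model.

*Step 3: the actual data.* For $y=F\theta+\sigma z$, define a distribution on $\mathcal C$ and a list by

$$\mu(S')\propto\pi(S')e^{-4\|y-Fc_{S'}\|^2/\Delta^2},\qquad\mathcal C'=\{S':\mu(S')\ge(1+e^{\kappa-7\Lambda})^{-1}\}.$$

The size bound is immediate. With $\xi=F(\theta-c_S)$,

$$\|y-Fc_{S'}\|^2-\|y-Fc_S\|^2\ge\tfrac12\|d_{S'}\|^2-2\|\xi\|^2+2\sigma\operatorname{Re}\langle d_{S'},z\rangle.$$

Since $\Delta^2\ge16\sigma^2$, it follows that

$$\mathrm E_z[1/\mu(S)-1]\le e^{8\|\xi\|^2/\Delta^2}\,\Xi.$$

By Lemma IV.1 with $r=0$, we have $\|\xi\|^2\le\frac{3m}2\|\theta-c_S\|^2$ except with probability $\delta$. If also $\|\theta-c_S\|^2\le4(K+\Lambda)\sigma^2/m$, then $8\|\xi\|^2/\Delta^2\le\kappa$. On these events and $\{\Xi\le e^{-8\Lambda}\}$, Markov's inequality gives $\mathrm P_z(S\notin\mathcal C')\le e^{-\Lambda}\le\delta$. Adding the three failure probabilities proves the lemma. ∎

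### D. The main result

**Theorem IV.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, in both ensembles, if $K\rho\ge K^\varepsilon$ then*

$$M^*(\delta)\le C_\varepsilon\Big(K\log\frac{K\log N}\delta+\frac{K\log N}{\log(1+K\rho)}\Big).\tag{12}$$

*Proof:* Let $\Gamma_0$ be a large constant depending only on $\varepsilon$. If $\Gamma<\Gamma_0$, then $K$ and $1/\rho$ are bounded in terms of $\varepsilon$, and (4) implies (12). So assume $\Gamma\ge\Gamma_0$ and use the parameters (9).

First let $\theta$ have a known, finitely supported prior on admissible signals. We use $J+1$ independent batches of $m$ antennas, where $J=1+\lceil2/\varepsilon\rceil$. Their total size is within (12).

*The initial list.* Let $r\le K$ be the largest integer for which (1) holds. Either $r=K$, or $r+1\ge cm/(\log^2(2K)\log N\log m)$. Since $\log N\le uR$, $\log m\le CuR$ and $\log K\le u/\varepsilon$, a large $\Gamma_0$ ensures

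$$\frac{K+\Lambda}{R(r+1)}\le2+Cu^2\log^2(2K)\le\frac{\Gamma^{1/4}}{768}.\tag{13}$$

From the first batch, compute the least squares fit $c_{S'}$ on every $K$-set $S'$ for which $F_{S'}$ has full column rank. Put such a set in $\mathcal C_0$ if both of the following hold:

- All $K$ fitted coefficients have modulus at least $\theta_{\min}/2$.
- $\|\Pi_{S'}y\|>\|\Pi_{S''}y\|$ for all $K$-sets $S''$ with $1\le|S'\setminus S''|\le r$.

Distinct members $S',S''$ of $\mathcal C_0$ then satisfy $|S'\setminus S''|\ge r+1$.

For the true support $S$, we claim that with probability at least $1-4\delta$,

$$S\in\mathcal C_0,\qquad\|\theta-c_S\|^2\le4(K+\Lambda)\sigma^2/m.\tag{14}$$

We have $m\rho\ge2R\Gamma\ge64\log(N/\delta)$, so Lemmas IV.1 and IV.2 apply, and each fails with probability at most $\delta$. Under (2), $\|\theta-c_S\|^2\le2\sigma^2\|\Pi_Sz\|^2/m$. By (3), the norm bound in (14) thus fails with probability at most $e^{-\Lambda}\le\delta$. Finally, each coordinate error is a centered complex Gaussian of variance at most $2\sigma^2/m$. One of them exceeds $\theta_{\min}/2$ in modulus with probability at most $Ke^{-m\rho/8}\le\delta$. This proves the claim.

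*Shortening the list.* For $j=1,\dots,J$, obtain $\mathcal C_j$ from $\mathcal C_{j-1}$ by Lemma IV.6, using a new batch and the same vectors $c_{S'}$. The law of $\theta$ in the lemma is its conditional law given the earlier data and the event $S\in\mathcal C_{j-1}$. If that event has conditional probability zero, take $\mathcal C_j$ empty.

Let $\kappa_j$ be the value of (11) at stage $j$. The size bound in the lemma implies $|\mathcal C_j|\le e^{\kappa_j}$, and it implies $|\mathcal C_j|\le1$ if $\kappa_j<7\Lambda$.

At the first stage take $\lambda_1=3\log N+10\Lambda\le uR$. At most $N^{2\ell}$ sets have $|S\setminus S'|=\ell$, so (10) holds. For large $\Gamma_0$ we have $\Gamma^{3/4}\ge768u$. Thus $\lambda_1\le\Gamma^{3/4}R/256$ and $\kappa_1\le K+\Lambda$.

At later stages take

$$\lambda_{j+1}=\min\Big\{\lambda_1,\ \frac{\kappa_j+10\Lambda}{r+1}\Big\}.$$

Both values satisfy (10), the second by the size and separation of $\mathcal C_j$. By (11) and (13),

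$$\kappa_{j+1}\le\Gamma^{-1/2}(\kappa_j+10\Lambda).$$

For $\Gamma_0\ge121$, induction gives $\kappa_j\le K\Gamma^{-(j-1)/2}+\Lambda$. Since $\Gamma\ge K^\varepsilon$, we get $\kappa_J\le1+\Lambda<7\Lambda$.

So $\mathcal C_J$ has at most one member. Output that member, or an arbitrary $K$-set if the list is empty. By (14) and Lemma IV.6, the error probability averaged over the prior is at most $(4+3J)\delta$.

*Removing the prior.* The data have densities with respect to one $\sigma$-finite measure, the law of the positions times Lebesgue measure. Randomized estimators are measurable maps into the simplex over $K$-sets. They form a convex weak-* compact set in $L^\infty$, on which the error probability at each $\theta$ is affine and continuous.

Sion's minimax theorem [14] permits exchanging minimum and supremum for a separately affine and continuous function on two convex sets, when the set of the minimization is compact. Apply it to randomized estimators and finitely supported priors. It gives one randomized estimator with error at most $(4+3J)\delta$ for every admissible $\theta$.

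Selecting its most probable output gives a deterministic estimator and at most doubles the error. Replacing $\delta$ by $\delta/(8+6J)$ changes only $C_\varepsilon$. ∎

**Corollary IV.1.** *Fix $\varepsilon>0$ and suppose $K^{\varepsilon-1}\le\rho\le N^{1/\log\log N}$. In the DFT ensemble,*

$$M^*(\delta)=\Theta\Big(K\log\frac K\delta+\frac{K\log N}{\log(1+K\rho)}\Big).$$

*In the continuous ensemble, if in addition $\log(K/\delta)\log(1+K\rho)=O(\log N)$, then*

$$M^*(\delta)=\Theta\Big(\frac{K\log N}{\log(1+K\rho)}\Big).$$

*Proof:* The term $K\log\log N$ in (12) can be dropped. If $K\ge\log N$, it is at most $K\log K$. Otherwise $\log(1+K\rho)=O(\log N/\log\log N)$, and the last term of (12) absorbs it. This gives both upper bounds.

Theorem III.1 with $k=K$, together with $M^*\ge1$ and $K\rho\ge1$, gives $M^*\ge cK\log(N/K)/\log(1+K\rho)$. In the DFT case, combine this with Theorem III.2 and $K\log K/\log(1+K\rho)\le K/\varepsilon$. In the continuous case, the additional hypothesis gives $\log K=O(\sqrt{\log N})$, so $\log(N/K)=\Theta(\log N)$. ∎

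The table lists the resulting orders for fixed $\sigma$ and $\delta$. Its last row follows from (4) and Theorem III.1 with $k=1$. Bound (4) also covers the bounded values of $K$ for which a constant $\rho$ fails $K\rho\ge K^{1/2}$.

| Regime | Necessary | Sufficient |
|---|---|---|
| $\theta_{\min}=\Theta(1)$, continuous | $\dfrac{K\log(N/K)}{\log2K}$ | $K\log2K+\dfrac{K\log N}{\log2K}$ |
| $\theta_{\min}=\Theta(1)$, DFT | $K\log2K+\dfrac{K\log N}{\log2K}$ | $K\log2K+\dfrac{K\log N}{\log2K}$ |
| $\theta_{\min}=\Theta(1/K)$, $K\le N/2$, either ensemble | $K^2\log N$ | $K^2\log N$ |

For $K\to\infty$, taking $\delta=1/K$ gives vanishing error probability with the same sufficient orders. At constant SNR, taking $\delta=N^{-4}$ gives vanishing mean square support error with $O(K\log N)$ antennas, which is the order stated in Theorem IV.3 of [1] when $K\le N/2$.

## V. Conclusion

At constant SNR, the random linear array recovers each admissible support with high probability from $o(K\log N)$ antennas when $K\to\infty$ and $K=N^{o(1)}$. Under the hypotheses of Corollary IV.1, the number of antennas is determined up to a constant factor.

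For the continuous array, we have not determined whether the term $K\log(K/\delta)$ is needed. Our bound therefore does not improve on the order $K\log N$ when $K$ or $1/\delta$ is a fixed power of $N$. We also do not know whether maximum likelihood, or any efficient estimator, attains (12).
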